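\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}

\title{Mean field optimal control with finitely many features\\ in the long run}
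\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for mean field control observe the population through finitely many features, and their convergence proofs let the number of features tend to infinity. We ask when a fixed number is enough in the long run. We consider continuous-time problems on the torus $\T^d$ with additive noise, a constant drift, a quadratic control cost, and smooth interaction costs that need be neither convex nor small. For $d\le3$ and any smooth separating class, one Lipschitz feedback with finitely many features reproduces the optimal control along every optimal flow, with an error that decays exponentially in the elapsed time. The number of features depends neither on the initial distribution nor on the horizon. For every $d\ge4$ this fails for Fourier features and a suitable time-dependent cost. For discounted time-independent problems with $d\le3$, the optimal flows have an attractor on which the feedback is exactly optimal and the features solve a closed ordinary differential equation. Conversely, every smooth flow on a closed manifold occurs in such an attractor with $d=1$.
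\end{abstract}

\section{Introduction}

Mean field games and mean field control describe large populations through the distribution of their members \cite{LL,HMC,CD}. The state of a mean field control problem is therefore a probability measure, and an optimal feedback is a function of infinitely many variables.

Numerical methods replace the measure $\mu$ by finitely many \emph{features} $\mu(g_1),\dots,\mu(g_m)$. Soner, Teichmann and Yan \cite{STY} train neural feedbacks of this form and prove convergence along hypothesis classes in which $m$ tends to infinity. They point out that the value function of the infinite-horizon Kuramoto problem depends on all Fourier modes. Yet they obtain its long-run behavior with $m=20$. This raises the question whether such a truncation is only an approximation, or whether the optimally controlled population becomes finite dimensional as time passes. For smooth problems on the torus with quadratic control cost, we show that the answer depends on the dimension of the state space, and that it changes between three and four.

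\medskip
\noindent\emph{Existing approaches with finitely many features.}
Feedbacks based on moments, histograms or learned embeddings are used in \cite{DLZ,PW,STY}. Dayan\i kl\i, Lauri\`ere and Zhang \cite[Remark 3.6]{DLZ} ask when the resulting information gap can be closed. Delarue and Martini \cite{DM} study the approximation by Fourier truncation as the number of modes grows. Exact reductions are known for linear-quadratic models and other special structures \cite{CD,LLS}. Finite-dimensional controls have also been designed to stabilize a given steady state \cite{KMP}.

\medskip
\noindent\emph{Theoretical results on the long run.}
For monotone or mildly non-monotone couplings, the flows stay exponentially close to one stationary state \cite{CLLP,CP}. In general there may be many stationary equilibria \cite{CCS}, and time-dependent flows may do strictly better than all stationary ones \cite{Mas}. Cardaliaguet and Masoero \cite{CM} develop a weak KAM theory for this situation. Uniqueness and regularity along an optimal flow after its initial time are proved in \cite{BC,CS}. We are not aware of an earlier result showing that the long-run behavior is finite dimensional without convexity, smallness or an algebraic structure.

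For dissipative parabolic equations such results are classical \cite{FST}, and we borrow several of their tools. Spatial averaging in dimension three is due to Mallet-Paret and Sell \cite{MS}, and obstructions in dimension four appear in \cite{MSS}. Vukadinovic \cite{Vuk} removes a gradient drift by an exponential change of variables, and Mielke \cite{Mie} treats elliptic problems in which both directions of time are ill posed. These theories do not apply directly. An optimal flow solves a forward-backward system, its initial distribution need not determine it, and the optimal feedback may be discontinuous. Moreover, a reduction of that system retains features of the adjoint variable, which a feedback cannot observe. We remove them by an estimate in the spirit of Mather's graph theorem \cite{Mat}.

\medskip
\noindent\emph{Contributions of this paper.}
We work on $\T^d$ in continuous time, with additive noise, a constant drift, a quadratic control cost and smooth interaction costs.
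\begin{itemize}
\item For $d\le3$, finitely many features from any smooth separating class determine the distribution and the control along all optimal flows, up to an error that decays exponentially in the elapsed time (Theorem~\ref{thm:main}).
\item If in addition the problem is discounted and time-independent, the optimal flows have an attractor on which the error is zero and the features solve a closed differential equation (Corollary~\ref{cor:attractor}).
\item The bound $d\le3$ is sharp in the class of time-dependent costs. For $d\ge4$ we construct a problem for which no finite set of Fourier modes suffices (Theorem~\ref{thm:four}).
\item Every smooth flow on a closed manifold is an optimal dynamics of a time-independent problem on the circle (Theorem~\ref{thm:universal}). Hence optimal flows can be chaotic, and the number of features must depend on the problem.
\end{itemize}

\medskip
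\noindent\emph{Organization of the paper.}
Section~\ref{sec:problem} defines the control problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains the examples, which prove Theorems~\ref{thm:four} and~\ref{thm:universal}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:reduction}, and Section~\ref{sec:conclusion} concludes. The Appendix proves a lemma on lattice points.

\subsection{Notations}
Let $E=\T^d=(\R/2\pi\Z)^d$, let $\cP(E)$ be the set of probability measures on $E$, and let $\cW_1$ be the Wasserstein-1 distance. Integrals and densities refer to the uniform probability measure on $E$. We identify a measure with its density and write $\la\phi,\mu\ra=\int\phi\,\dd\mu$. The $L^2$ norm is $\|\cdot\|$, and the Sobolev norms are
$$
\|\phi\|_s^2:=\sum_{k\in\Z^d}(1+|k|^2)^s|\hat\phi_k|^2 .
$$
Recall that $\cW_1(\mu,\nu)\le C\|\mu-\nu\|_{-1}$. A family of functions is \emph{uniformly smooth} if it is bounded in $C^k$ for every $k$.

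A \emph{separating class} is a sequence $\cG=\{g_1,g_2,\dots\}\subset C^2(E)$ whose integrals determine a probability measure. The Fourier basis is an example. For a signed measure or a function $\mu$, set
$$
\cG^m(\mu):=(\la g_1,\mu\ra,\dots,\la g_m,\mu\ra)\in\R^m .
$$

\section{Control problem}
\label{sec:problem}

\subsection{Mean field optimal control problem}
Fix a drift $\omega\in\R^d$, a discount rate $\beta\ge0$ and a terminal time $T\le\infty$, with $\beta>0$ if $T=\infty$. The initial time $t_0<T$ is any real number. The representative particle follows
$$
\dd X_t=(\omega+\alpha_t(X_t))\,\dd t+\sqrt2\,\dd W_t .
$$
Any other positive constant volatility reduces to $\sqrt2$ by rescaling time, control and cost. A pair $(\rho,\alpha)$ is \emph{admissible} if $t\mapsto\rho_t\in\cP(E)$ is continuous, $\alpha$ is Borel, the equation
\begin{equation}
\label{eq:FP}
\partial_t\rho=\Delta\rho-\dv\big((\omega+\alpha)\rho\big)
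\end{equation}
holds in the sense of distributions, and the cost
$$
J(t_0;\rho,\alpha):=\int_{t_0}^Te^{-\beta(t-t_0)}\Big[\tfrac12\la|\alpha_t|^2,\rho_t\ra+F(t,\rho_t)\Big]\dd t+e^{-\beta(T-t_0)}G(\rho_T)
$$
is finite. Terminal terms are omitted when $T=\infty$. The value $v(t_0,\mu)$ is the infimum of $J$ over the admissible pairs with $\rho_{t_0}=\mu$.

We call a minimizer an \emph{optimal flow started at $t_0$}, and denote the control of an optimal flow $(\mu_t)$ by $\alpha^\mu$. A flow is \emph{complete} if it is defined for all $t\le T$ and is optimal from every initial time.

\begin{assumption}[Standing Assumption]
\label{asm}
The functions $F$ and $G$ are bounded and continuous. They have jointly continuous linear derivatives $f=\delta_\mu F$ and $\tilde f=\delta_\mu G$. For every $k$ there is a constant $c_k$ such that, for all $t,\mu,\nu$,
$$
\|f(t,\cdot,\mu)\|_{C^k}\le c_k,\qquad \|f(t,\cdot,\mu)-f(t,\cdot,\nu)\|_{C^k}\le c_k\,\cW_1(\mu,\nu),
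$$
and the same bounds hold for $\tilde f$.
\end{assumption}

This covers the Kuramoto problem at every interaction strength. It also covers crowd aversion costs $\la\Phi(K*\mu),\mu\ra$ with a smooth function $\Phi$ and a smooth periodic kernel $K$. Unless stated otherwise, the constants in this section and in Section~\ref{sec:reduction} depend only on $d,\beta,\omega$ and $(c_k)$.

\subsection{Optimality system}
We use two classical facts about the equation $\partial_t\rho=\Delta\rho-\dv(b_t\rho)$ with a uniformly smooth drift. First, its transition densities over time intervals of length between $1/2$ and $1$ are uniformly smooth in both variables and bounded below by a positive constant. Second, by this and Doeblin's argument, any two solutions in $\cP(E)$ satisfy
\begin{equation}
\label{eq:mixing}
\cW_1(\rho_t,\rho'_t)\le Ce^{-c(t-s)}\,\cW_1(\rho_s,\rho'_s),\qquad s\le t .
\end{equation}

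An admissible pair with flow $(\mu_t)$ is an \emph{equilibrium} if it is optimal for the linear problem in which $F(t,\rho)$ and $G(\rho)$ are replaced by $\la f(t,\cdot,\mu_t),\rho\ra$ and $\la\tilde f(\cdot,\mu_T),\rho\ra$.

\begin{lemma}
\label{lem:system}
Optimal flows exist, and they are equilibria. For every equilibrium $\mu$ there are a function $u$ with $\int u_t=0$ and a bounded function $c(t)$ such that $\alpha^\mu=-\nabla u$ and
\begin{equation}
\label{eq:system}
\begin{aligned}
-\partial_tu-\Delta u-\omega\cdot\nabla u+\tfrac12|\nabla u|^2+\beta u&=f(t,\cdot,\mu_t)+c(t),\qquad \nabla u_T=\nabla\tilde f(\cdot,\mu_T),\\
\partial_t\mu-\Delta\mu+\omega\cdot\nabla\mu-\dv(\mu\nabla u)&=0 .
\end{aligned}
\end{equation}
The functions $u_t$ and $\partial_tu_t$ are uniformly smooth. For $t\ge t_0+1/2$ so are the densities $\mu_t$, and $\mu_t\ge c_*>0$. These bounds do not depend on $t_0$, $T$ or the equilibrium.
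\end{lemma}

\begin{proof}
The argument is standard \cite{BC,CM}, and we recall it for the uniformity. In the variables $(\rho,\alpha\rho)$, equation \eqref{eq:FP} is linear and the control cost is convex and lower semicontinuous. The direct method gives a minimizer. Differentiating the cost along segments issued from it shows that it is an equilibrium.

Given an equilibrium and $T<\infty$, solve the first equation of \eqref{eq:system} with $c=0$. For a unit vector $e$, the function $h=\partial_{ee}u$ satisfies
$$
-\partial_th-\Delta h-(\omega-\nabla u)\cdot\nabla h+h^2+\beta h\le C .
$$
Hence $h\le C$ by the maximum principle. On the torus this bounds $\nabla u$, and parabolic estimates on unit time intervals bound the higher derivatives. We then subtract the mean of $u_t$, which creates $c(t)$. For $T=\infty$ we take a limit of such solutions with zero terminal data.

Testing \eqref{eq:FP} with $u$ gives, for every admissible pair,
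\begin{equation}
\label{eq:verify}
\tfrac12\la|\alpha_t|^2,\rho_t\ra+\la f(t,\cdot,\mu_t),\rho_t\ra+c(t)
=\tfrac12\la|\alpha_t+\nabla u_t|^2,\rho_t\ra-e^{\beta t}\frac{\dd}{\dd t}\big(e^{-\beta t}\la u_t,\rho_t\ra\big).
\end{equation}
So $-\nabla u$ is the only optimal control of the linear problem. The bounds on $\mu_t$ follow from those on the transition densities.
\end{proof}

Let $J_{s,t}$ be the running cost on $[s,t]$, discounted to time $s$. We subtract from \eqref{eq:verify} the same identity for $\mu$ and obtain
\begin{equation}
\label{eq:expand}
\begin{aligned}
J_{s,t}(\rho,\alpha)-J_{s,t}(\mu,\alpha^\mu)
&=\la u_s,\rho_s-\mu_s\ra-e^{-\beta(t-s)}\la u_t,\rho_t-\mu_t\ra\\
&\quad+\int_s^te^{-\beta(r-s)}\Big[\tfrac12\la|\alpha_r-\alpha^\mu_r|^2,\rho_r\ra+R_r\Big]\dd r .
\end{aligned}
\end{equation}
Here $R_r:=F(r,\rho_r)-F(r,\mu_r)-\la f(r,\cdot,\mu_r),\rho_r-\mu_r\ra$ satisfies $|R_r|\le C\cW_1(\rho_r,\mu_r)^2$. Likewise, $|G(\rho_T)-G(\mu_T)-\la u_T,\rho_T-\mu_T\ra|\le C\cW_1(\rho_T,\mu_T)^2$.

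Now let $\mu$ be optimal, so that its restriction to $[s,T]$ is also optimal. Taking $\alpha=\alpha^\mu$ and $t=T$ in \eqref{eq:expand} and using \eqref{eq:mixing}, we find
\begin{equation}
\label{eq:upper}
v(s,\rho)\le v(s,\mu_s)+\la u_s,\rho-\mu_s\ra+C\,\cW_1(\rho,\mu_s)^2,\qquad s\ge t_0,\ \rho\in\cP(E).
\end{equation}
In particular, $v(s,\cdot)$ is Lipschitz continuous.

\section{Feedbacks with finitely many features}
\label{sec:results}

\begin{theorem}[Finitely many features suffice]
\label{thm:main}
Suppose that $d\le3$ and that Assumption~\ref{asm} holds. Let $\cG$ be a separating class and $\gamma>0$. There are an integer $m$ and constants $C,c>0$, depending only on $d,\beta,\omega,(c_k),\cG$ and $\gamma$, with the following properties.
\begin{enumerate}
\item[(i)] Any two optimal flows $\mu,\nu$ started at $t_0$, from arbitrary distributions, satisfy for $t\ge t_0+1$
\begin{equation}
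\label{eq:main}
\|\mu_t-\nu_t\|+\|\alpha^\mu_t-\alpha^\nu_t\|_{C^1}\le C\,|\cG^m(\mu_t)-\cG^m(\nu_t)|+Ce^{-\gamma(t-t_0)} .
\end{equation}
\item[(ii)] There is a Borel function $a(t,x,y)\in\R^d$, which is $C$-Lipschitz in $(x,y)\in E\times\R^m$, such that every optimal flow, started at any $t_0$, satisfies
\begin{equation}
\label{eq:feedback}
\sup_{x\in E}\big|\alpha^\mu_t(x)-a(t,x,\cG^m(\mu_t))\big|\le Ce^{-\gamma(t-t_0)},\qquad t\ge t_0 .
\end{equation}
If $T=\infty$ and $F$ does not depend on time, then neither does $a$.
\item[(iii)] Let $J^a(t,\mu)$ be the cost, from $(t,\mu)$, of the closed loop $\alpha_r=a(r,\cdot,\cG^m(\rho_r))$. Along every complete flow, $J^a(t,\mu_t)=v(t,\mu_t)$. If $\beta>0$, then along every optimal flow started at $t_0$,
$$
J^a(t,\mu_t)-v(t,\mu_t)\le Ce^{-c(t-t_0)} .
$$
\end{enumerate}
\end{theorem}

Smoothness alone would leave in \eqref{eq:main} an error that is small for large $m$ but does not decay in time. The theorem says that for a fixed $m$ no such error remains.

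\begin{corollary}[The attractor]
\label{cor:attractor}
In the setting of Theorem~\ref{thm:main}, let $T=\infty$ and let $F$ be independent of time. Then the set
$$
\cA:=\{\mu_0:\ (\mu_t)_{t\in\R}\text{ is a complete flow}\}
$$
is nonempty and compact. The distance from $\mu_t$ to $\cA$ tends to zero as $t-t_0\to\infty$, uniformly over all optimal flows. The map $\cG^m$ is bi-Lipschitz on $\cA\subset L^2$, and the feedback $a(x,\cG^m(\cdot))$ is optimal from every point of $\cA$. There is a Lipschitz vector field $\mathcal B$ on $\R^m$ such that $y_t=\cG^m(\mu_t)$ solves $\dot y=\mathcal B(y)$ for every complete flow.
\end{corollary}

\begin{theorem}[Failure in dimension four]
\label{thm:four}
Let $d\ge4$, $T=\infty$, $\beta>0$ and $\omega=0$. There are a time-dependent cost $F$ satisfying Assumption~\ref{asm} and two complete flows $\mu,\nu$ such that:
\begin{enumerate}
\item[(i)] $\mu_t\ne\nu_t$ for all $t$, and $\alpha^\mu_t\neq\alpha^\nu_t$ at arbitrarily large times;
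\item[(ii)] for every $n$, the Fourier coefficients of $\mu_t$ and $\nu_t$ with $|k|\le n$ agree for all large $t$.
\end{enumerate}
Consequently, whatever $m$, $C$ and $\gamma>0$ are, \eqref{eq:main} fails for every separating class, and for Fourier features no function $a$ satisfies \eqref{eq:feedback}.
\end{theorem}

\begin{theorem}[Every smooth flow is optimal for some problem]
\label{thm:universal}
Let $d=1$, $T=\infty$ and $\beta>0$. Let $Y$ be a smooth vector field on a closed manifold $M$. There are a drift $\omega$, a time-independent cost $F$ satisfying Assumption~\ref{asm}, and a smooth embedding $y\mapsto\mu^y$ of $M$ into the smooth positive densities, such that $t\mapsto\mu^{y(t)}$ is a complete flow for every orbit $y(\cdot)$ of $Y$. In particular, Theorem~\ref{thm:main} requires $m\ge\dim M$ for this problem.
\end{theorem}

\begin{remark}
In the setting of Corollary~\ref{cor:attractor}, $a$ is a Lipschitz function of $d+m$ variables. By \cite{Yar}, ReLU networks with $O(\eps^{-(d+m)}\log(1/\eps))$ weights approximate it within $\eps$ on $E$ times the range of $\cG^m$. Thus the input dimension of the hypothesis classes of \cite{STY} need not grow in order to represent the long-run optimal control. We make no claim about training, and our $m$ is not explicit.
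\end{remark}

\begin{remark}[Games]
\label{rem:games}
Let $d\le3$, and let $f,\tilde f$ be continuous and satisfy the bounds of Assumption~\ref{asm} without being derivatives. The equilibria are then the Nash equilibria of a mean field game, which need be neither potential nor monotone. The proof below shows that any two of them, $(\mu,u)$ and $(\nu,u')$, satisfy \eqref{eq:main} with the additional term $C|\cG^m(u_t)-\cG^m(u'_t)|$ on the right.
\end{remark}

\section{Examples}
\label{sec:examples}
Throughout this section, $T=\infty$ and $\beta>0$.

\subsection{Kuramoto mean field control problem}
Let $d=1$ and $F(\mu)=-\frac\kappa2\iint\cos(x-y)\,\mu(\dd x)\mu(\dd y)$ with $\kappa>0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:attractor} apply for every $\kappa$. On the whole of $\cP(\T)$, however, the problem is infinite dimensional. This is asserted in \cite{STY} for Fourier modes, and it holds for all continuous features.

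\begin{proposition}
There are no continuous functions $g_1,\dots,g_m$ such that $v(\mu)$ is a function of $\la g_1,\mu\ra,\dots,\la g_m,\mu\ra$.
\end{proposition}

\begin{proof}
Suppose there are. Let $\mu$ be an optimal flow started at $0$ and let $t>0$, so that $\mu_t$ is continuous and positive. Let $\delta$ be the component of $u_t$ orthogonal to $1,g_1,\dots,g_m$. Then $v(\mu_t+\eps\delta)=v(\mu_t)$ for small $|\eps|$, and \eqref{eq:upper} forces $\|\delta\|^2=\la u_t,\delta\ra=0$.

Hence the span of all such $u_t$ is finite dimensional. It is invariant under rotations, so it consists of trigonometric polynomials. Let $n$ be their largest degree. By \eqref{eq:system}, $(\partial_xu_t)^2$ always has degree at most $\max(n,1)$. Thus $2n\le\max(n,1)$, and $n=0$. Then $f(\cdot,\mu_t)=-\kappa\int\cos(\cdot-y)\mu_t(\dd y)$ is constant for all $t>0$. This is false for $\mu_0=\delta_0$ and small $t$.
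\end{proof}

\subsection{Problems with a prescribed value function}
In the next two examples we choose the value function first, as Boldrin and Montrucchio \cite{BM} do for growth models. Call $\chi$ \emph{regular} if
$$
\chi(t,\mu)=\int\Theta(t,x_1,\dots,x_j,\cG^r(\mu))\,\mu(\dd x_1)\cdots\mu(\dd x_j)
$$
for some $j$ and $r$, where $\cG$ is the Fourier basis and $\Theta,\partial_t\Theta$ are continuous and uniformly smooth in the variables other than $t$.

\begin{lemma}
\label{lem:inverse}
Let $\chi$ be regular. There is a cost $F$ satisfying Assumption~\ref{asm} for which an admissible pair is optimal if and only if $\alpha_t=-\nabla\delta_\mu\chi(t,\cdot,\rho_t)$. If $\chi$ does not depend on time, then neither does $F$.
\end{lemma}

\begin{proof}
Write $D=\delta_\mu\chi(t,\cdot,\mu)$ and set
$$
F(t,\mu):=\beta\chi-\partial_t\chi-\big\la\Delta D+\omega\cdot\nabla D-\tfrac12|\nabla D|^2,\mu\big\ra .
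$$
This function has the same form as $\chi$, with a continuous and uniformly smooth integrand. So it satisfies Assumption~\ref{asm}. The chain rule along \eqref{eq:FP} gives
$$
J(t_0;\rho,\alpha)=\chi(t_0,\rho_{t_0})+\tfrac12\int_{t_0}^\infty e^{-\beta(t-t_0)}\big\la|\alpha_t+\nabla\delta_\mu\chi(t,\cdot,\rho_t)|^2,\rho_t\big\ra\,\dd t ,
$$
and the claim follows.
\end{proof}

\subsection{A cascade in dimension four}
We move the difference of two flows to higher and higher frequencies. Cascades of this kind appear in the counterexamples of Meshkov \cite{Mes} and of Eden, Zelik and Kalantarov \cite{EZK}. Here the cascade has to be produced by a uniformly smooth optimal feedback.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Write $x=(\theta,x')\in\T\times\T^{d-1}$. Since $d-1\ge3$, Legendre's three-square theorem provides $k_j\in\Z^{d-1}$ with $|k_j|^2=4j+1$ for every $j\ge0$. This is the only use of $d\ge4$.

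Let $I_j:=[4^{j+1},2\cdot4^{j+1}]$, with midpoint $s_j$. Choose a smooth $L:\R\to[-8,8]$ with bounded derivative, such that $L=0$ on $(-\infty,1]$ and $L=8(-1)^j$ on $I_j$. Set
$$
U_t(x):=L(t)\cos2\theta,\qquad \cL_t\phi:=\Delta\phi-\nabla U_t\cdot\nabla\phi .
$$
Let $\nu$ be the solution of $\partial_t\nu=\cL_t^*\nu$ that equals $1$ for $t\le1$. It depends only on $t$ and $\theta$, is uniformly smooth, and is bounded below by a positive constant.

\medskip
\noindent\emph{Step 1.} (Two modes with adjustable decay).
Let $\varphi_j=\cos\theta$ for even $j$ and $\varphi_j=\sin\theta$ for odd $j$. Let $A^j$ be the solution of $\partial_tA=\cL_t^*A$ that equals $e^{-t}\varphi_j$ for $t\le1$, and set $n_j(t):=\la\varphi_j,A^j_t\ra$. We claim that $n_j>0$ and
\begin{gather}
|\dot n_j|\le33\,n_j,\qquad \|A^j_t\|_{C^k}\le C_k\,n_j(t),\qquad n_j(t)\le Cn_j(s)\quad\text{for }s\le t,\label{eq:modes}\\
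n_{j+1}(t)\ge e^{-(t-s)}n_{j+1}(s),\qquad n_j(t)\le e^{4-9(t-s)}n_j(s)\quad\text{for }s\le t\text{ in }I_j.\label{eq:rates}
\end{gather}
A shift of $\theta$ by $\pi/2$ exchanges the two parities and changes the sign of $L$. So it suffices to study $A:=A^0$.

This function is odd under $\theta\mapsto\pi-\theta$. It therefore vanishes at $\pm\pi/2$, and the maximum principle gives $A\cos\theta\ge0$. Since
$$
\cL_t\cos\theta=-(1+4L\sin^2\theta)\cos\theta ,
$$
we have $|\dot n_0|\le33\,n_0$ at all times, and $\dot n_0\ge-n_0$ when $L\le0$. When $L=8$, the function $h:=e^{2\cos2\theta}\cos\theta$ satisfies
$$
\cL_th=-(9+48\sin^22\theta)\,h .
$$
Thus $\la h,A_t\ra$ decays at rate at least $9$. It lies between $e^{-2}n_0$ and $e^2n_0$, and \eqref{eq:rates} follows.

The odd part of a test function $\phi(\theta)$ under the above reflection is bounded by $C\|\phi'\|_\infty|\cos\theta|$. Hence $|\la\phi,A_t\ra|\le C\|\phi'\|_\infty n_0(t)$. We apply this at time $t-1$ to the derivatives of the transition density and obtain $\|A_t\|_{C^k}\le C_kn_0(t-1)\le C'_kn_0(t)$. The last bound in \eqref{eq:modes} follows because the $L^1$ norm of $A_t$ does not increase.

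\medskip
\noindent\emph{Step 2.} (The cascade).
Define
$$
W^j_t:=\eps_je^{-(4j+1)t}A^j_t(\theta)\cos(k_j\cdot x'),\qquad b_j(t):=\eps_je^{-(4j+1)t}n_j(t),
$$
where $\eps_0>0$ is small and $\eps_{j+1}$ is determined by $b_{j+1}(s_j)=b_j(s_j)$. Each $W^j$ has mean zero and solves $\partial_tW=\cL_t^*W$. Moreover, $\|W^j_t\|_{C^k}\le C_k(j+1)^kb_j(t)$. By \eqref{eq:rates},
\begin{equation}
\label{eq:ratio}
\frac{b_{j+1}(t)}{b_j(t)}\ge e^{4(t-s)-4}\,\frac{b_{j+1}(s)}{b_j(s)}\qquad\text{for }s\le t\text{ in }I_j .
\end{equation}
Let $I_j^-$ and $I_j^+$ be the first and the last unit subinterval of $I_j$. Comparing with the midpoint, we get
\begin{equation}
\label{eq:small}
b_{j+1}\le e^{8-t}\,b_j\quad\text{on }I_j^-,\qquad b_j\le e^{8-t}\,b_{j+1}\quad\text{on }I_j^+ .
\end{equation}

Choose smooth cutoffs $\kappa_j:\R\to[0,1]$ whose first two derivatives are bounded uniformly in $j$. For $j\ge1$, $\kappa_j$ rises from $0$ to $1$ on $I_{j-1}^-$, falls back to $0$ on $I_j^+$, and is locally constant elsewhere. The function $\kappa_0$ equals $e^{2t}$ for $t\le-1$, is positive on $[-1,0]$, and equals $1$ from $t=0$ until it falls to $0$ on $I_0^+$. Set
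$$
w:=\sum_{j\ge0}\kappa_jW^j,\qquad \mu:=\nu+w .
$$
By \eqref{eq:modes}, $b_j(t)\le Ce^{-(4j+1)(t-s)}b_j(s)$ for $s\le t$. In particular $b_j(s_j)\le Ce^{-4j}b_{j-1}(s_{j-1})$. Together with \eqref{eq:ratio}, this gives $\kappa_jb_j\le C\eps_0e^{-j}$ at all times. Hence $\|w_t\|_{C^k}\le C_k\eps_0$. For small $\eps_0$, the $\mu_t$ are uniformly smooth probability densities with a positive lower bound.

\medskip
\noindent\emph{Step 3.} (Optimality).
Let $z_t$ solve the elliptic equation
$$
\dv(\mu_t\nabla z_t)=\sum_j\dot\kappa_j(t)\,W^j_t,\qquad \la z_t,\nu_t\ra=0 .
$$
Then $\nu$ and $\mu$ solve \eqref{eq:FP} with the controls $-\nabla U$ and $-\nabla(U+z)$, respectively. The function $z_t$ vanishes unless $t\le0$ or $t$ lies in some $I_j^\pm$. Let $i=0$ for $t\le0$, let $i=j$ on $I_j^-$, and let $i=j+1$ on $I_j^+$. At these times set
$$
e_t:=\frac{2\,\varphi_i(\theta)\cos(k_i\cdot x')}{\kappa_i(t)\,b_i(t)},\qquad\text{so that}\qquad\la e_t,\nu_t\ra=0,\quad\la e_t,\mu_t\ra=1 .
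$$
At all other times set $e_t=0$. Define
$$
\chi(t,\rho):=\la U_t,\rho\ra+\la z_t,\rho\ra\la e_t,\rho\ra-\tfrac12\la z_t,w_t\ra\la e_t,\rho\ra^2 .
$$
Since $\la z_t,\mu_t\ra=\la z_t,w_t\ra$, we have $\delta_\mu\chi(t,\cdot,\nu_t)=U_t$ and $\delta_\mu\chi(t,\cdot,\mu_t)=U_t+z_t$.

It remains to check that $\chi$ is regular. On $I_j^\pm$, we use \eqref{eq:modes}, \eqref{eq:small} and elliptic regularity. Up to factors that are polynomial in $j$, each $C^k$ norm is
$$
O(e^{-t}b_i)\ \text{ for }z,\ \partial_tz,\qquad O(1/b_i)\ \text{ for }e,\ \partial_te,\qquad O(b_i)\ \text{ for }w,\ \partial_tw .
$$
As $j\le t$, the kernels $z\otimes e$ and $\la z,w\ra\,e\otimes e$ and their time derivatives are uniformly smooth. They do not depend on time for $t\le-1$. They are continuously differentiable in $t$, because $z$ and $\partial_tz$ vanish at $t=0$ and at the endpoints of the $I_j^\pm$. By Lemma~\ref{lem:inverse}, $\mu$ and $\nu$ are complete flows.

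\medskip
\noindent\emph{Step 4.} (Conclusion).
The $W^j_t$ are nonzero and mutually orthogonal. So $w_t\neq0$ for all $t$, and $\nabla z_t\ne0$ whenever some $\dot\kappa_j(t)\ne0$. For $t\ge4^{j+1}$, only frequencies with $|k|^2\ge4j+1$ occur in $w_t$. This proves (i) and (ii).

For complete flows we may let $t_0\to-\infty$ in \eqref{eq:main} and \eqref{eq:feedback}, which removes the error terms. Then \eqref{eq:main} contradicts the weak convergence of $w_t/\|w_t\|$ to zero. With Fourier features, \eqref{eq:feedback} contradicts (i) and (ii).
\end{proof}

\subsection{Arbitrary dynamics on the circle}
We use Nash's theorem \cite{Nash}: every smooth Riemannian metric on a closed manifold is a finite sum $\sum_i\dd h_i^2$ with smooth functions $h_i$. The idea of using it to embed dynamics comes from Tao \cite{Tao}, who treats potential wells.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
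Let $\xi(y,s)$ be smooth in $y\in M$ and a trigonometric polynomial with mean zero in $s\in\T$. Write $\xi'=\partial_s\xi$, and let tangent vectors $Z$ of $M$ act as derivatives in $y$. We associate with $\xi$ a bilinear form, a one-form and a function on $M$:
$$
\mathfrak g(Z,\tilde Z):=\la Z\xi,\tilde Z\xi\ra,\qquad \mathfrak a(Z):=\la\xi',Z\xi\ra,\qquad \mathfrak n:=\|\xi'\|^2 .
$$
All three are additive over terms with disjoint frequencies.

\medskip
\noindent\emph{Step 1.} (Choice of $\xi$).
Fix a Riemannian metric $\mathfrak g_0$ on $M$. We construct an injective map $y\mapsto\xi(y,\cdot)$ and a constant $N$ with
\begin{equation}
\label{eq:targets}
\mathfrak g=\mathfrak g_0,\qquad \mathfrak a=-\mathfrak g_0(Y,\cdot),\qquad \mathfrak n=\mathfrak g_0(Y,Y)+N .
\end{equation}
The function $\xi$ is a sum of four groups of terms, and each term uses new frequencies. In the first three groups we take the frequencies so large that the total contribution to $\mathfrak g$ is at most $\mathfrak g_0/2$. Let $y_i$ be the coordinates of an embedding of $M$ in a Euclidean space.
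\begin{itemize}
\item Every one-form is a finite sum $\sum h_i\,\dd y_i$, and each $h_i$ is a difference of two squares of smooth functions. Hence $-\mathfrak g_0(Y,\cdot)$ is a finite sum of forms $\varrho^2\dd\varphi$. For each of them we take the term $\sqrt{2/k}\,\varrho\cos(ks+\varphi)$. It contributes $\varrho^2\dd\varphi$ to $\mathfrak a$ and $O(1/k)$ to $\mathfrak g$.
\item For each $i$ we add a term $k^{-1}y_i\cos ks$. These terms make the map injective.
\item Let $\mathfrak n'$ be the contribution to $\mathfrak n$ so far. Choose $N$ such that $H:=\mathfrak g_0(Y,Y)+N-1-\mathfrak n'$ is positive, and add $k^{-1}\sqrt{2H}\cos ks$. This term contributes $H$ to $\mathfrak n$.
\item The part of $\mathfrak g_0$ that is still missing is a Riemannian metric. By Nash's theorem it equals $\sum_{i=1}^\ell\dd h_i^2$ for some smooth functions $h_i$. For each $i$ take two new frequencies $k,k'$. Let $(\Gamma_1,\Gamma_2):\R\to\R^2$ run with unit speed around the ellipse $k^2\Gamma_1^2+k'^2\Gamma_2^2=1/\ell$. The term $\sqrt2\,(\Gamma_1(h_i)\cos ks+\Gamma_2(h_i)\cos k's)$ contributes $\dd h_i^2$ to $\mathfrak g$ and $1/\ell$ to $\mathfrak n$.
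\end{itemize}
The last three groups contribute nothing to $\mathfrak a$, so \eqref{eq:targets} holds. We now replace $\xi$ by $\eps\xi$, with $\eps$ so small that $|\xi'|<1$, and set $\omega:=1+\eps^2N$. Then
\begin{equation}
\label{eq:two}
\la Y\xi+\xi',\xi'\ra=\omega-1,\qquad \la Y\xi+\xi',Z\xi\ra=0\quad\text{for all }Z .
\end{equation}

\medskip
\noindent\emph{Step 2.} (Densities and controls).
Let $\mu^y$ be the image of the uniform measure under the diffeomorphism $\Xi(s):=s+\xi(y,s)$. Then
$$
\mu^y(\Xi)\,\Xi'=1,\qquad Z\mu^y=-\partial_x\big(\mu^y\,(Z\xi)\circ\Xi^{-1}\big).
$$
The density $\mu^y$ determines $\Xi$ up to a shift of $s$, and the zero mean of $\xi$ fixes this shift. If $Z\mu^y=0$, then $Z\xi$ is a constant multiple of $\Xi'$ with mean zero, so $Z\xi=0$ and $Z=0$. Hence $y\mapsto\mu^y$ is an embedding.

Define a velocity field $b^y$ on $\T$ by $b^y(\Xi):=Y\xi+\Xi'$. Then $Y\mu^y+\partial_x(\mu^yb^y)=0$. By the first identity in \eqref{eq:two},
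$$
\int b^y=\la Y\xi+1+\xi',1+\xi'\ra=\omega .
$$
So there is a periodic function $\psi^y$ with mean zero and $\partial_x\psi^y=\omega-b^y$. With $u^y:=\psi^y-\log\mu^y$ we obtain
\begin{equation}
\label{eq:orbit}
Y\mu^y=\partial_{xx}\mu^y-\partial_x\big((\omega-\partial_xu^y)\,\mu^y\big).
\end{equation}
By the second identity in \eqref{eq:two},
$$
\la\psi^y,Z\mu^y\ra=\la\omega-1-Y\xi-\xi',Z\xi\ra=0 .
$$
Therefore $\la u^y,Z\mu^y\ra=ZS$, where $S(y):=-\la\log\mu^y,\mu^y\ra$.

\medskip
\noindent\emph{Step 3.} (The value function).
By compactness, $y\mapsto\cG^r(\mu^y)$ embeds $M$ in $\R^r$ for large $r$. Let $\pi$ be a smooth left inverse, defined on a tubular neighborhood of the image. Let $\vartheta$ be a smooth cutoff that is supported in this neighborhood and equals one near the image. Set
$$
\chi(\mu):=\vartheta(\cG^r(\mu))\,\big[S(y)+\la u^y,\mu-\mu^y\ra\big],\qquad y=\pi(\cG^r(\mu)).
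$$
This function is regular. At $\mu=\mu^y$, the derivative of the bracket with respect to $y$ in a direction $Z$ is $ZS-\la u^y,Z\mu^y\ra=0$. Hence $\delta_\mu\chi(\cdot,\mu^y)=u^y$. The theorem follows from \eqref{eq:orbit} and Lemma~\ref{lem:inverse}. The bound $m\ge\dim M$ holds because $\cG^m$ is bi-Lipschitz on $\cA$.
\end{proof}

\section{Finite-dimensional reduction}
\label{sec:reduction}
In this section $d\le3$. We prove Theorem~\ref{thm:main} in the following steps.
\begin{itemize}
\item Lemma~\ref{lem:averaging} finds frequency levels near which every smooth potential acts almost as a constant.
\item Proposition~\ref{prop:cone} shows that the difference of two equilibria cannot move across such a level. The past controls the high frequencies of the distribution, and the future controls those of the adjoint variable.
\item Proposition~\ref{prop:graph} uses optimality to bound the adjoint variable by the distribution.
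\item A compactness argument replaces the remaining weak norm by finitely many features.
\end{itemize}

\subsection{Spatial averaging}
The following fact is due to Mallet-Paret and Sell \cite{MS}. A short proof is given in the Appendix.

\begin{lemma}
\label{lem:lattice}
Let $d\le3$ and let $R\ge1$ be an integer. There are arbitrarily large integers $n$ such that any two distinct points of the shell $\{k\in\Z^d:||k|^2-n|\le R\}$ are more than $R$ apart.
\end{lemma}

For $\lambda=n+\frac12$, set $|\phi|_\lambda^2:=\sum_k\big||k|^2-\lambda\big|\,|\hat\phi_k|^2$. Distinguishing the cases $|k|^2\le\lambda/2$ and $|k|^2>\lambda/2$ for the second inequality, we have
\begin{equation}
\label{eq:lambda}
\|\phi\|^2\le2|\phi|_\lambda^2,\qquad \|\phi\|_{-1}^2\le4\lambda^{-1}|\phi|_\lambda^2 .
\end{equation}

\begin{lemma}
\label{lem:averaging}
For every $K>0$ there are arbitrarily large $\lambda=n+\frac12$ such that
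$$
|\la V\phi,\psi\ra|\le\tfrac1{12}\,|\phi|_\lambda|\psi|_\lambda
$$
for all $\phi,\psi$ and all $V$ with mean zero and $\sum_l|l||\hat V_l|\le K$.
\end{lemma}

\begin{proof}
Take $n$ from Lemma~\ref{lem:lattice}. Write $\phi=\phi'+\phi''$, where $\phi'$ carries the frequencies in the shell, and split $\psi$ in the same way. Then $\|\phi''\|\le R^{-1/2}|\phi|_\lambda$ and $\|V\|_\infty\le K$. Only the coefficients $\hat V_l$ with $|l|>R$ contribute to $\la V\phi',\psi'\ra$, so this term is at most $KR^{-1}\|\phi\|\|\psi\|$ in absolute value. Hence
$$
|\la V\phi,\psi\ra|\le K\big(2R^{-1}+2\sqrt2\,R^{-1/2}\big)|\phi|_\lambda|\psi|_\lambda ,
$$
and we choose $R$ large.
\end{proof}

\subsection{High frequencies}
For two equilibria $(\mu,u)$ and $(\nu,u')$ started at $t_0$, set $w:=\mu-\nu$ and $z:=u-u'$. Both have mean zero.

\begin{proposition}
\label{prop:cone}
For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $t\ge t_0+1$,
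$$
\|w_t\|+\|z_t\|_4\le C_\gamma\big(\|w_t\|_{-1}+\|z_t\|_{-1}+e^{-\gamma(t-t_0)}\big).
$$
\end{proposition}

\begin{proof}
Throughout the proof, $t\ge t_1:=t_0+1$.

\medskip
\noindent\emph{Step 1.} (Change of variables).
Let $\bar u=(u+u')/2$ and $\bar\mu=(\mu+\nu)/2$, and write $D_t=\partial_t+\omega\cdot\nabla$. By \eqref{eq:system},
$$
D_tw=\Delta w+\dv(w\nabla\bar u)+\dv(\bar\mu\nabla z),\qquad
-D_tz=\Delta z-\nabla\bar u\cdot\nabla z-\beta z+h ,
$$
where $h_t$ equals $f(t,\cdot,\mu_t)-f(t,\cdot,\nu_t)$ up to a constant. Integrating the second equation gives $\int h=-\int z\Delta\bar u$. Therefore $\|h\|_{C^5}\le C(\|w\|+\|z\|)$.

With $\Lambda:=(1-\Delta)^2$, set
$$
p:=e^{\bar u/2}w,\qquad \zeta:=e^{-\bar u/2}z,\qquad q:=\Lambda\zeta,\qquad N^2:=\|p\|^2+\|q\|^2 .
$$
Then $N$ is bounded and comparable to $\|w\|+\|z\|_4$. A direct computation gives
\begin{equation}
\label{eq:pq}
D_tp=\Delta p+V_1p+r_1,\qquad -D_tq=\Delta q+V_2q+r_2,
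\end{equation}
where
\begin{gather*}
V_1=\tfrac12(D_t\bar u+\Delta\bar u)-\tfrac14|\nabla\bar u|^2,\qquad V_2=V_1-\beta,\\
r_1=e^{\bar u/2}\dv(\bar\mu\nabla z),\qquad r_2=\Lambda(V_1\zeta)-V_1\Lambda\zeta+\Lambda(e^{-\bar u/2}h).
\end{gather*}
The potentials are uniformly smooth by Lemma~\ref{lem:system}. The commutator in $r_2$ is a differential operator of order three. Hence both remainders gain a derivative:
\begin{equation}
\label{eq:remainder}
\|r_1\|_1+\|r_2\|_1\le CN .
\end{equation}
If $T<\infty$, the terminal condition also gives $\|q_T\|_1\le C\|p_T\|$.

\medskip
\noindent\emph{Step 2.} (Forward estimate).
Take $\lambda$ from Lemma~\ref{lem:averaging}, with $K$ so large that the lemma applies to $V_1-\bar V$, where $\bar V(t)$ is the mean of $V_1$. The constants $C$ below do not depend on $\lambda$. Let $\Pi$ be the projection on the frequencies with $|k|^2>\lambda$. Set $B:=4\Pi-I$ and
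$$
S:=4\|\Pi p\|^2-N^2=\la Bp,p\ra-\|q\|^2 .
$$
The operator $\omega\cdot\nabla$ is skew-symmetric and commutes with $B$. So \eqref{eq:pq} implies
\begin{align*}
\tfrac12\dot S+(\lambda-\bar V)S&=\la Bp,(\Delta+\lambda)p\ra+\la Bp,(V_1-\bar V)p\ra+\la Bp,r_1\ra\\
&\quad+\la q,\Delta q+(V_2+\bar V-\lambda)q+r_2\ra .
\end{align*}
The operator $B$ equals $3$ above the level $\lambda$ and $-1$ below it. Hence the first term is at most $-|p|_\lambda^2$. By Lemma~\ref{lem:averaging}, the second is at most $\frac14|p|_\lambda^2$. By \eqref{eq:lambda} and \eqref{eq:remainder}, the third is at most
$$
3\|p\|_{-1}\|r_1\|_1\le C\lambda^{-1/2}\big(|p|_\lambda^2+\|q\|^2\big),
$$
and the fourth is at most
$$
-(\lambda-C)\|q\|^2+C\|q\|N\le\tfrac14|p|_\lambda^2-(\lambda-C')\|q\|^2 .
$$
For large $\lambda$, the sum of the four terms is nonpositive and $\lambda-\bar V\ge\gamma$. Consequently,
\begin{equation}
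\label{eq:forward}
S(t)\le\max(S(t_1),0)\,e^{-2\gamma(t-t_1)}\le Ce^{-2\gamma(t-t_1)} .
\end{equation}

\medskip
\noindent\emph{Step 3.} (Backward estimate).
Reversing time exchanges the roles of $p$ and $q$ in \eqref{eq:pq}. So, for large $\lambda$, the function $\tilde S:=4\|\Pi q\|^2-N^2$ satisfies
$$
\tilde S(t)\le\max(\tilde S(t'),0)\,e^{-2\gamma(t'-t)},\qquad t\le t' .
$$
If $T=\infty$, we let $t'\to\infty$ and use that $N$ is bounded. If $T<\infty$, we take $t'=T$ and note that $4\|\Pi q_T\|^2\le C\lambda^{-1}\|p_T\|^2\le N_T^2$ for large $\lambda$. In both cases $\tilde S\le0$.

\medskip
\noindent\emph{Step 4.} (Conclusion).
We fix such a $\lambda$. Adding $\tilde S\le0$ to \eqref{eq:forward} gives
$$
N^2\le2\|(I-\Pi)p\|^2+2\|(I-\Pi)q\|^2+Ce^{-2\gamma(t-t_1)} .
$$
The right side involves finitely many Fourier coefficients of $p$ and $q$. Each is the integral of $w$ or $z$ against a uniformly smooth function, so it is bounded by $C_\gamma(\|w\|_{-1}+\|z\|_{-1})$.
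\end{proof}

\subsection{The adjoint variable along optimal flows}
So far we have only used that the flows are equilibria. The next estimate uses that they are minimizers.

\begin{proposition}
\label{prop:graph}
If $\mu$ and $\nu$ are optimal flows started at $t_0$, then for all $t\ge t_0+1$,
$$
\|z_t\|^2\le C\,\|w_t\|_{-1}\big(\|w_t\|_{-1}+\|z_t\|_1\big).
$$
\end{proposition}

\begin{proof}
\emph{Step 1.} (A lower bound for the value).
Let $\delta$ be smooth, with mean zero and $|\delta|\le c_*/2$. We claim that
\begin{equation}
\label{eq:lower}
v(t,\mu_t+\delta)\ge v(t,\mu_t)+\la u_t,\delta\ra-C\|\delta\|^2 .
\end{equation}
To see this, we steer the population from $\mu_s$ at time $s:=t-\frac12$ to $\mu_t+\delta$ at time $t$. For $r\in[s,t]$, set
$$
\delta_r:=2(r-s)\,e^{(t-r)\Delta}\delta,\qquad
j_r:=2\nabla\delta_r-(\omega+\alpha^\mu_r)\delta_r-2\nabla\Delta^{-1}e^{(t-r)\Delta}\delta .
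$$
Then $\rho_r:=\mu_r+\delta_r\ge c_*/2$ solves \eqref{eq:FP} with the control $\alpha:=\alpha^\mu+j/\rho$. The energy identity for the heat equation gives $\int_s^t\|j_r\|^2\dd r\le C\|\delta\|^2$. By \eqref{eq:expand},
$$
J_{s,t}(\rho,\alpha)-J_{s,t}(\mu,\alpha^\mu)\le-e^{-\beta/2}\la u_t,\delta\ra+C\|\delta\|^2 .
$$
On the other hand, dynamic programming gives
$$
J_{s,t}(\mu,\alpha^\mu)+e^{-\beta/2}v(t,\mu_t)=v(s,\mu_s)\le J_{s,t}(\rho,\alpha)+e^{-\beta/2}v(t,\mu_t+\delta).
$$
These two inequalities imply \eqref{eq:lower}.

\medskip
\noindent\emph{Step 2.} (Comparison).
We apply \eqref{eq:upper} once along $\nu$ and once along $\mu$:
\begin{align*}
v(t,\mu_t+\delta)&\le v(t,\nu_t)+\la u'_t,w_t+\delta\ra+C\big(\|w_t\|_{-1}^2+\|\delta\|^2\big),\\
v(t,\nu_t)&\le v(t,\mu_t)-\la u_t,w_t\ra+C\|w_t\|_{-1}^2 .
\end{align*}
Combining these with \eqref{eq:lower}, we arrive at
$$
\la z_t,\delta\ra\le C\|\delta\|^2+C\|w_t\|_{-1}^2-\la z_t,w_t\ra .
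$$
Since $z_t$ is uniformly bounded, we may take $\delta=\eps z_t$ with a small fixed $\eps>0$. The claim follows from $|\la z_t,w_t\ra|\le\|z_t\|_1\|w_t\|_{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Constants may now depend on $\gamma$ and $\cG$.

\medskip
\noindent\emph{Step 1.} (From a weak norm to features).
For every $\eta>0$ there is an $m$ such that
\begin{equation}
\label{eq:ehrling}
\|\phi\|_{-1}\le\eta\|\phi\|+m\,|\cG^m(\phi)|
\end{equation}
for all $\phi\in L^2$ with mean zero. Otherwise there are such $\phi_m$ with $\|\phi_m\|=1$ and $\|\phi_m\|_{-1}>\eta+m|\cG^m(\phi_m)|$. A subsequence converges to some $\phi$, weakly in $L^2$ and strongly in $H^{-1}$. Then $\phi\ne0$ is orthogonal to every $g_l$. This is impossible, since $\phi$ is a multiple of a difference of probability measures.

\medskip
\noindent\emph{Step 2.} (Proof of (i)).
Proposition~\ref{prop:graph} and Young's inequality give $\|z_t\|_{-1}\le\eta\|z_t\|_4+C_\eta\|w_t\|_{-1}$ for every $\eta>0$. We insert this in Proposition~\ref{prop:cone}, with $\eta=1/(2C_\gamma)$, and obtain
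$$
\|w_t\|+\|z_t\|_4\le C\big(\|w_t\|_{-1}+e^{-\gamma(t-t_0)}\big).
$$
We then apply \eqref{eq:ehrling} to $w_t$ with $\eta=1/(2C)$. As $H^4\subset C^2$ for $d\le3$, this proves \eqref{eq:main}. For Remark~\ref{rem:games}, we skip Proposition~\ref{prop:graph} and apply \eqref{eq:ehrling} to both $w_t$ and $z_t$.

\medskip
\noindent\emph{Step 3.} (Proof of (ii)).
Let $\mu$ and $\nu$ be optimal flows started at $t_0$ and $s_0$. Both are optimal from $\max(t_0,s_0)$, and their controls are uniformly bounded. Hence (i) gives, for $t\ge\max(t_0,s_0)$,
\begin{equation}
\label{eq:pair}
\|\alpha^\mu_t-\alpha^\nu_t\|_\infty\le C_1\big(|\cG^m(\mu_t)-\cG^m(\nu_t)|+e^{-\gamma(t-t_0)}+e^{-\gamma(t-s_0)}\big).
\end{equation}
Define the $i$-th component of $a$ by
$$
a_i(t,x,y):=\inf\Big\{\alpha^\nu_{t,i}(x)+C_1|y-\cG^m(\nu_t)|+C_1e^{-\gamma(t-s_0)}\Big\},
$$
where the infimum is over all $s_0<t$ and all optimal flows $\nu$ started at $s_0$. This function is upper semicontinuous, uniformly Lipschitz in $(x,y)$, and bounded for bounded $y$. It does not depend on $t$ if the problem is invariant under time shifts.

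Let $t>t_0$ and $y=\cG^m(\mu_t)$. The choice $\nu=\mu$ gives $a_i\le\alpha^\mu_{t,i}+C_1e^{-\gamma(t-t_0)}$, and \eqref{eq:pair} gives $a_i\ge\alpha^\mu_{t,i}-C_1e^{-\gamma(t-t_0)}$. At $t=t_0$, \eqref{eq:feedback} follows from boundedness.

\medskip
\noindent\emph{Step 4.} (Proof of (iii)).
The closed loop is a McKean--Vlasov equation with Lipschitz coefficients. So it has a unique solution $\rho$ from $(t,\mu_t)$. If $\mu$ is complete, we let $t_0\to-\infty$ in \eqref{eq:feedback}. Then $\mu$ solves the closed loop with its optimal control, and $J^a(t,\mu_t)=v(t,\mu_t)$.

In general, set $\eps:=e^{-\gamma(t-t_0)}$. Synchronous coupling, \eqref{eq:feedback} and Gr\"onwall's inequality give a constant $C_2>0$ such that, for $r\ge t$,
$$
\cW_1(\rho_r,\mu_r)+\|a(r,\cdot,\cG^m(\rho_r))-\alpha^\mu_r\|_\infty\le C\min\big(1,\eps e^{C_2(r-t)}\big).
$$
Let $\beta>0$ and $\tau:=\min(2,\beta/(2C_2))$. The square of the right side is at most $C\eps^\tau e^{\beta(r-t)/2}$. Therefore \eqref{eq:expand} yields $J^a(t,\mu_t)-v(t,\mu_t)\le C\eps^\tau$.
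\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:attractor}]
Consider a sequence of optimal flows whose initial times tend to $-\infty$. By Lemma~\ref{lem:system} and the Arzel\`a--Ascoli theorem, along a subsequence the flows and their controls converge in every $C^k$, locally uniformly in time. The costs converge by dominated convergence, and $v$ is continuous. So the limit is complete. Together with invariance under time shifts, this shows that $\cA$ is nonempty, compact and uniformly attracting.

On $\cA$, \eqref{eq:main} holds without the error term. Hence the distribution and the control are Lipschitz functions of $y=\cG^m(\mu)$ there. The same is then true of $\dot y_l=\la\Delta g_l+(\omega+\alpha^\mu)\cdot\nabla g_l,\mu\ra$, and we let $\mathcal B$ be a Lipschitz extension of this map to $\R^m$. The optimality of $a$ is part (iii) of the theorem.
\end{proof}

\section{Conclusions}
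\label{sec:conclusion}
For smooth mean field control problems on $\T^d$ with quadratic control cost and $d\le3$, the need for infinitely many features is a transient effect. Along optimal flows, a fixed finite set of features determines the control with an exponentially decaying error, although the long-run dynamics can contain any smooth finite-dimensional flow. In dimension four and higher, an optimal feedback can move information to arbitrarily high frequencies and still act on it.

Several questions remain open. Our example for $d\ge4$ uses a time-dependent cost, and we do not know whether a time-independent one exists. The example rules out \eqref{eq:main} for all features, but it rules out \eqref{eq:feedback} only for Fourier features. Features learned for the given problem, as proposed in \cite{STY}, may therefore still succeed in higher dimensions. It would also be useful to have realistic bounds on $m$, and to treat general Hamiltonians and unbounded state spaces.

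\appendix
\section{Proof of Lemma \ref{lem:lattice}}
Since $\Z^d\subset\Z^3$, we may assume that $d=3$. Suppose that $k$ and $k+l$ both lie in the shell and that $0<|l|\le R$. Set $i:=|k|^2-n$ and $j:=k\cdot l$. Then $|i|\le R$ and $|j|\le R+R^2$. The vector $y:=k\times l\in\Z^3$ satisfies
$$
y\cdot l=0,\qquad |y|^2=|l|^2(n+i)-j^2 .
$$
There are finitely many triples $(l,i,j)$ in these ranges. By Dirichlet's theorem, we can assign to each triple its own prime $p\equiv-1$ modulo $8\,(R^2)!$. By quadratic reciprocity, every prime up to $R^2$ is a square modulo $p$, while $-1$ is not. Hence $-|l|^2$ is not a square modulo $p$. By the Chinese remainder theorem, there are arbitrarily large $n$ such that
$$
|l|^2(n+i)-j^2\equiv p\pmod{p^2}
$$
for every triple and its prime.

For such an $n$, the number $|y|^2$ is divisible by $p$ but not by $p^2$. For any $e\in\Z^3$, the Gram determinant of $y,l,e$ gives
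$$
\det(y,l,e)^2=|y|^2\big(|l|^2|e|^2-(l\cdot e)^2\big)-|l|^2(y\cdot e)^2\equiv-|l|^2(y\cdot e)^2\pmod p .
$$
Since $-|l|^2$ is not a square, $p$ divides $y\cdot e$ for every $e$. Then $p^2$ divides $|y|^2$, which is a contradiction. \qed

\end{document}
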